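# PAC-Bayesian bounds for learning LTI-ss systems: the optimal rate for each noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing PAC-Bayesian bounds for linear time-invariant (LTI) state-space predictors are expressed through $\ell_1$ norms of impulse responses, and they use only the size of the noise. We determine how far such bounds can be improved for Lipschitz losses, separately for each sub-Gaussian noise distribution. When the $H_\infty$ gain is bounded, the best error term grows linearly with the $\ell_1$ gain and then saturates. The saturation level is given by an explicit formula in the characteristic function of the noise, and our upper and lower bounds differ by at most a logarithmic factor. For noise with a density the resulting rate exponent is $1/2$. For discrete noise it depends on Diophantine properties of the noise values: $k$ generic values give $(k-1)/(2k)$, and every exponent in $[1/4,1/2)$ occurs. For bounded signals, the same results hold for the quadratic loss when the predictor has a Lipschitz output layer.

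## I. Introduction

A PAC-Bayesian bound for a dynamical predictor compares its long-run prediction error with its error on one training trajectory of length $N$. Eringis et al. [1] proved such bounds for LTI systems with inputs. For bounded noise their error term is $O(1/\sqrt N)$, and they suggest that it is asymptotically sharp. Its constants involve the $\ell_1$ norm of the error system. The concentration step of their proof uses the loss only through a Lipschitz constant, and the later bounds [2], [3] are stated for arbitrary Lipschitz losses.

**Motivation.** The $\ell_1$ norm of a system can exceed its $H_\infty$ norm by a factor that grows with the order. For high-order predictors, this constant matters as much as the rate. We therefore ask when the $\ell_1$ norm is needed, and what rate remains without it. Gaussian concentration answers this for Gaussian noise. However, [1] allows any bounded distribution, including the multilevel signals used in identification experiments.

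**Contribution.** Let $\chi$ be the characteristic function of the noise, and let $\kappa$ be a budget for the KL-divergence plus $\ln(1/\delta)$. Define $\tau_N$ by

$$\tau_N^2\,\inf_{\xi\ne0}\frac{1-|\chi(\xi)|^2+\tau_N^2\|\xi\|^2}{\min\{1,\|\xi\|^2\}}=\frac{\kappa}{N}.$$

We show that, for bounded $H_\infty$ gain and $\ell_1$ gain at most $\Gamma$, the best error term is

$$\min\{\Gamma\sqrt{\kappa/N},\ \tau_N\},$$

up to constants and a factor $\sqrt{\ln(eN/\kappa)}$ in each direction on the second entry. Both directions hold for every fixed nondegenerate sub-Gaussian distribution. For example, noise components with values $\{0,1,\sqrt2\}$, after centring and scaling, give $\tau_N\asymp N^{-1/3}$.

**Related work.** Three lines of research are relevant.

**PAC-Bayesian bounds for state-space models.** The bound of [1] was extended to stable recurrent networks in [3]. The most recent LTI bounds that we know of are those of [2]. For Lipschitz losses they give $O(1/\sqrt N)$ with bounded noise and $O(\ln N/\sqrt N)$ with sub-Gaussian noise. Their constants depend on plain and lag-weighted $\ell_1$ norms, so they give no uniform rate on an $H_\infty$ ball.

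**Concentration of measure.** The entry $\Gamma\sqrt{\kappa/N}$ of our upper bound is of McDiarmid type and is essentially known [4]. For bounded noise and convex losses, Talagrand's inequality [5] replaces $\ell_1$ by $H_\infty$. Without convexity, Lipschitz functions on the $N$-dimensional discrete cube can fluctuate by $N^{1/4}$ [6], so the endpoint exponent $1/4$ is familiar. Dimension-free Gaussian concentration of all Lipschitz functions is equivalent to a transport inequality [7], which fails when the support has a gap. Our upper bound needs no such inequality. Its proof combines the chain-rule method of Marton [8] with Lindeberg's replacement method. It bounds shift distances by entropy increments, an idea used for random walks in [9].

**Arithmetic effects in sums of independent variables.** Diophantine properties govern the error in the central limit theorem [10], [11] and small-ball probabilities [12]. Our formula resembles the quantities used there. We know of no earlier result in which these properties determine the optimal generalization rate.

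**Paper outline.** Sections II and III fix the setting and define the best error term. Section IV states the two bounds. Section V treats bounded noise, Section VI works through an example, and Section VII concludes. Proofs are in the Appendix.

## II. Problem formulation

### Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Probability and expectation over the data are $\mathbf P$ and $\mathbf E$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the noise distribution, unless stated otherwise. For a stable system $\Sigma$ with impulse response $(a_k)_{k\ge0}$,

$$\|\Sigma\|_{\ell_1}=\sum_k\|a_k\|,\qquad \|\Sigma\|_{H_\infty}=\sup_\omega\Big\|\sum_k a_ke^{ik\omega}\Big\|.$$

**Assumption II.1 (Data generator).** The output $\mathbf y(t)\in\mathbb R^{n_y}$ and input $\mathbf u(t)\in\mathbb R^{n_u}$ form the stationary solution of a system $\Sigma_{gen}$,

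$$\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad \begin{bmatrix}\mathbf y(t)\\ \mathbf u(t)\end{bmatrix}=C_g\mathbf x(t)+\mathbf e_g(t),$$

with $A_g$ Schur. The noise is i.i.d. with law $\mu$ on $\mathbb R^m$, where $m=n_y+n_u\ge2$. It has mean zero and covariance $Q_e\succ0$, and $\mathbf E\exp(\|\mathbf e_g(t)\|^2)\le2$.

Every sub-Gaussian law meets the last condition after a change of units. The condition implies $\mathbf E\|\mathbf e_g(t)\|^2\le1$.

**Assumption II.2 (Predictors).** Let $\mathbf w=\mathbf u$ or $\mathbf w=[\mathbf y^T,\mathbf u^T]^T$. The class $\mathcal F$ is a measurably parametrized family of systems $f=(\hat A,\hat B,\hat C,\hat D)$,

$$\hat{\mathbf x}(t+1)=\hat A\hat{\mathbf x}(t)+\hat B\mathbf w(t),\quad \hat{\mathbf x}(0)=0,\qquad \hat{\mathbf y}_f(t|0)=\hat C\hat{\mathbf x}(t)+\hat D\mathbf w(t),$$

where $\hat A$ is Schur and $\hat D\mathbf w(t)$ depends only on $\mathbf u(t)$. The prediction from the infinite past is denoted by $\hat{\mathbf y}_f(t)$.

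**Assumption II.3 (Loss).** The loss $\ell:\mathbb R^{n_y}\times\mathbb R^{n_y}\to[0,\infty)$ is 1-Lipschitz and satisfies $\ell(y,y)=0$.

Up to scaling, these are the Lipschitz losses of [2]. The empirical loss, generalization loss and initialization bias are

$$\hat{\mathcal L}_N(f)=\frac1N\sum_{t=0}^{N-1}\ell(\mathbf y(t),\hat{\mathbf y}_f(t|0)),\qquad \mathcal L(f)=\mathbf E\,\ell(\mathbf y(t),\hat{\mathbf y}_f(t)),$$

$$b_N(f)=|\mathcal L(f)-\mathbf E\hat{\mathcal L}_N(f)|.$$

The bias is deterministic. The spectral density of $\mathbf w$ is at most $\|\Sigma_{gen}\|_{H_\infty}^2I$, so bounding the variance of $\hat{\mathbf y}_f(t)-\hat{\mathbf y}_f(t|0)$ gives

$$b_N(f)\le\frac{\|\Sigma_{gen}\|_{H_\infty}}N\sum_{t=0}^{N-1}\Big(\sum_{k\ge t}\|\hat C\hat A^k\hat B\|_F^2\Big)^{1/2}.$$

This is $O(1/N)$ for each $f$, and it corresponds to the transient terms in [1]–[3]. We study the rest of the generalization gap,

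$$W_N(f)=\mathcal L(f)-\hat{\mathcal L}_N(f)-b_N(f).$$

A lower bound on $W_N$ is also a lower bound on the whole gap.

**Problem II.1.** For a given $\mu$, find the smallest PAC-Bayesian bound on $W_N$ in terms of the $\ell_1$ and $H_\infty$ gains.

## III. PAC-Bayesian Framework

Let $\pi$ be a prior on $\mathcal F$, and let $\lambda>0$ and $\delta\in(0,1)$. The change-of-measure inequality [13, Theorem 3] states that, with probability at least $1-\delta$, every posterior $\rho\ll\pi$ satisfies

$$E_{f\sim\rho}W_N(f)\le\frac1\lambda\Big[D_{\rm KL}(\rho\|\pi)+\ln\frac1\delta+\ln E_{f\sim\pi}\mathbf Ee^{\lambda W_N(f)}\Big].\tag{1}$$

Here, as in all three theorems of [1], the error term depends on $\rho$ and $\delta$ only through $D_{\rm KL}(\rho\|\pi)+\ln(1/\delta)$.

We call $r$ an *error term at level $\kappa$* if, for every $\pi$ and $\delta$, the following holds with probability at least $1-\delta$: every $\rho$ with $D_{\rm KL}(\rho\|\pi)+\ln(1/\delta)\le\kappa$ satisfies $E_{f\sim\rho}W_N(f)\le r$. Throughout, $1\le\kappa\le N$ and

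$$d=\sqrt{\kappa/N},\qquad J=\ln(eN/\kappa).$$

## IV. Main Results

**Definition IV.1 (Constants).** The two gains are

$$G_1(f)=\|\Sigma_{gen}\|_{\ell_1}(1+\|f\|_{\ell_1}),\qquad G_\infty(f)=\|\Sigma_{gen}\|_{H_\infty}(1+\|f\|_{H_\infty}).$$

Let $\chi(\xi)=\mathbf Ee^{i\xi^T\mathbf e_g(t)}$ and $\eta(\xi)=1-|\chi(\xi)|^2$. For $\tau>0$, put

$$\Lambda(\tau)=\inf_{\xi\ne0}\frac{\eta(\xi)+\tau^2\|\xi\|^2}{\min\{1,\|\xi\|^2\}}.$$

The *critical scale* $\tau_N$ is the solution of $\tau^2\Lambda(\tau)=d^2$.

The function $\Lambda$ is nondecreasing and concave in $\tau^2$, hence continuous, and $\tau^2\le\Lambda(\tau)\le1+\tau^2$. Thus $\tau_N$ exists and is unique, and

$$d/\sqrt2\le\tau_N\le\sqrt d.\tag{2}$$

**Remark IV.1 (Interpretation of constants).** The gain $G_1$ is the constant $G_e(\theta)$ of [2]. It bounds the constant $G_e(f)$ of [1], and equals it in our examples. The number $\eta(\xi)$ is small when $\xi^T\mathbf e_g(t)$ is nearly constant modulo $2\pi$. So $\Lambda(\tau)$ is small when some projection of the noise lies close to a lattice whose spacing is much larger than $\tau$.

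**Theorem IV.1 (Upper bound).** *Suppose $G_1(f)\le\Gamma_1$ and $G_\infty(f)\le\Gamma_\infty$ on $\mathcal F$, where $\Gamma_1=\infty$ is allowed. Put*

$$r_N=50\min\{\Gamma_1d,\ m\Gamma_\infty\tau_N\sqrt J\}.$$

*For every prior $\pi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\rho\ll\pi$ satisfy*

$$E_{f\sim\rho}\mathcal L(f)\le E_{f\sim\rho}\big[\hat{\mathcal L}_N(f)+b_N(f)\big]+r_N\Big(1+\frac{D_{\rm KL}(\rho\|\pi)+\ln(1/\delta)}\kappa\Big).$$

**Theorem IV.2 (Lower bound).** *For each $\mu$ there are $c,\kappa_0>0$ with the following property. Let $\kappa_0\le\kappa\le N$ and $\Gamma\in[1,\infty]$, and let the data be white: $\mathbf w=[\mathbf y^T,\mathbf u^T]^T=\mathbf e_g$. There are a loss satisfying Assumption II.3 and a finite impulse response predictor $f$ of order at most $N/\kappa$ such that $G_\infty(f)\le2$, $G_1(f)\le\Gamma$, and*

$$\mathbf P\Big(W_N(f)\ge c\min\{\Gamma d,\ \tau_N/\sqrt J\}\Big)\ge2e^{-\kappa}.$$

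The theorems are proved in Appendices A and B.

The filter in Theorem IV.2 has many small positive coefficients and a few large negative ones. The two groups cancel at low frequencies, which keeps the $H_\infty$ norm small. The large coefficients move the output by nearly a whole number of periods of the loss, apart from a fixed offset. The loss therefore responds mainly to the small coefficients, whose output varies slowly.

Let $r^*_\mu(N,\kappa,\Gamma)$ be the infimum of the numbers that are error terms at level $\kappa$ for all generators driven by $\mu$, all losses, and all classes with $G_\infty\le2$ and $G_1\le\Gamma$. Applying Theorem IV.2 with $\mathcal F=\{f\}$ and $\delta=e^{-\kappa}$ gives the answer to Problem II.1.

**Corollary IV.1.** *For $\kappa_0\le\kappa\le N$ and $\Gamma\in[1,\infty]$,*

$$c\min\{\Gamma d,\ \tau_N/\sqrt J\}\ \le\ r^*_\mu(N,\kappa,\Gamma)\ \le\ 100\min\{\Gamma d,\ 2m\tau_N\sqrt J\}.$$

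Thus linear dependence on the $\ell_1$ gain is optimal up to constants as long as $\Gamma\le(J\Lambda(\tau_N))^{-1/2}$. Beyond that point, further $\ell_1$ gain costs at most a factor $O(J)$.

**Corollary IV.2.** *Suppose $\mu$ satisfies Cramér's condition $\limsup_{\|\xi\|\to\infty}|\chi(\xi)|<1$. Then*

$$r^*_\mu(N,\kappa,\infty)\lesssim\sqrt{\kappa\ln(eN/\kappa)/N}.$$

This covers every law with a nonzero absolutely continuous component, even one with disconnected support. The proof is in Appendix C.

## V. Bounded case

The bounded-noise assumption of [1] includes discrete laws, for which $\tau_N$ can be computed. Fix $\kappa\ge\kappa_0$ and define the *rate exponent*

$$\alpha(\mu)=\liminf_{N\to\infty}\frac{-\ln r_\mu^*(N,\kappa,\infty)}{\ln N}.$$

For $\theta\in\mathbb R^{k-2}$, let $D_\theta(q)=\max_i\operatorname{dist}(q\theta_i,\mathbb Z)$, with $D_\theta=0$ if $k=2$. Let $\upsilon(\theta)$ be the supremum of those $\upsilon$ for which $D_\theta(q)\le q^{-\upsilon}$ for infinitely many positive integers $q$.

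**Theorem V.1 (Discrete noise).** *Suppose the components of $\mathbf e_g(t)$ are i.i.d., and their support is a shifted and scaled copy of $\{0,1,\theta_1,\dots,\theta_{k-2}\}$. Then*

$$\alpha(\mu)=\frac{1+\upsilon(\theta)}{2+4\upsilon(\theta)},$$

*read as $1/4$ when $\upsilon(\theta)=\infty$. For $k\ge3$ this is at most $(k-1)/(2k)$, with equality for almost every $\theta$. As $k$ and $\theta$ vary, it takes every value in $[1/4,1/2)$.*

The quadratic loss of an LTI predictor is convex in the noise, so it does not show this behaviour. One static nonlinearity is enough to produce it. This is relevant to the extension to recurrent networks proposed in [1].

**Theorem V.2 (Quadratic loss).** *Equip each predictor with a 1-Lipschitz output layer $\varphi_f$ from $\mathbb R^{n_y}$ to its unit ball, and use the loss $\|\mathbf y-\varphi_f(\hat{\mathbf y}_f)\|^2$.*

1. *If $\|\mathbf y(t)\|\le1$ almost surely, Theorem IV.1 holds with $6r_N$ in place of $r_N$.*
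2. *If $\|\mathbf e_g(t)\|\le1$ almost surely, Theorem IV.2 holds with the choice of an output layer in place of the choice of a loss.*

Both theorems are proved in Appendix C.

## VI. Numerical example

The values in this section come from the formulas above and involve no simulation. Take $n_y=n_u=1$ and i.i.d. noise components, centred and scaled.

| Distribution of a component | Rate exponent |
|---|---|
| Values $\{0,1\}$ or $\{0,1,2\}$ | $1/4$ |
| Values $\{0,1,\sqrt2\}$ | $1/3$ |
| Four generic values | $3/8$ |
| Ten generic values | $9/20$ |
| Any bounded law with a density | $1/2$ |

The exponent is discontinuous in the noise values, but the discontinuity appears only at large sample sizes. To see this, take three equally likely values $\{0,1,\theta\}$, centred and divided by 2. Let $\theta$ be a continued-fraction convergent of $\sqrt2$ with denominator $q\ge2$.

We have $\operatorname{dist}(j\sqrt2,\mathbb Z)\ge1/(4j)$ and $|\theta-\sqrt2|\le q^{-2}$. Hence $D_\theta(j)\ge1/(8j)$ for $j\le q/3$. The same bound holds for $q/3<j<q$, since there $D_\theta(j)\ge1/q$. Also $D_\theta(q)=0$. Formula (A.10) and Dirichlet's theorem now give $\Lambda(\tau)\asymp\min\{\tau,q^2\tau^2\}$ for $\tau\le1$, with absolute constants. Therefore

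$$\tau_N\asymp\max\{(\kappa/N)^{1/3},\ q^{-1/2}(\kappa/N)^{1/4}\}.$$

The two terms cross at $N/\kappa=q^6$. This is about $1.6\cdot10^4$ for $\theta=7/5$, $3\cdot10^6$ for $\theta=17/12$, and $6\cdot10^8$ for $\theta=41/29$.

## VII. Conclusion

For Lipschitz losses, the characteristic function of the noise determines how far the $\ell_1$-based bounds can be improved. Boundedness of the noise alone does not determine the rate.

Three limitations remain.

- The upper and lower saturation levels differ by a factor of order $J$.
- The lower bound is a worst-case statement, and its predictor and loss depend on $N$.
- The lower bound uses a single predictor. It does not exclude a bound that treats the KL-divergence more favourably than $\ln(1/\delta)$.

## Appendix

### A. Proofs for the upper bound

We first prove a concentration inequality for an arbitrary matrix. Let $X=(X_1,\dots,X_M)$ have law $P=\mu^{\otimes M}$. Let $A$ have blocks $A_{tj}\in\mathbb R^{p\times m}$, for $1\le t\le N$ and $1\le j\le M$, and suppose $\|A\|\le1$. Then

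$$\sum_t\|A_{tj}\|_F^2\le m,\qquad\sum_jA_{tj}A_{tj}^T\preceq I_p.\tag{A.1}$$

Fix $\tau>0$, and let $Z\sim\mathcal N(0,I_p)$ be independent of $X$. For $0\le j\le M$, let $q_{tj}$ be the density of $\tau Z+\sum_{i>j}A_{ti}X_i$. For $j\ge1$, define

$$T_{tj}=\sup_{\|x\|\le1}\|q_{tj}(\cdot-A_{tj}x)-q_{tj}\|_{L^1},\qquad B_j=\sum_t\|A_{tj}\|T_{tj}.$$

Convolution contracts $L^1$ distances, so Pinsker's inequality for Gaussians gives

$$T_{tj}\le\min\{2,\|A_{tj}\|/\tau\}.\tag{A.2}$$

**Lemma A.1.** *For every $t$,*

$$\sum_jT_{tj}^2\le\frac{4p\,(1+2\ln(1+\tau^{-2}))}{\Lambda(\tau)}.$$

*Proof.* Drop the index $t$ and put $r_j=\sqrt{q_j}$. With the unitary Fourier transform, $\nu_j=|\hat r_j(\omega)|^2d\omega$ is a probability measure. Cauchy–Schwarz and Plancherel give, for $v\in\mathbb R^p$,

$$\|q_j(\cdot-v)-q_j\|_{L^1}^2\le4\|r_j(\cdot-v)-r_j\|_{L^2}^2=4\int|1-e^{i\omega^Tv}|^2d\nu_j.$$

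Using the definition of $\Lambda$ with $\xi=A_j^T\omega$, we obtain

$$T_j^2\le16\int\min\{1,\|A_j^T\omega\|^2\}\,d\nu_j\le\frac{16}{\Lambda(\tau)}\int\big(\eta(A_j^T\omega)+\tau^2\|A_j^T\omega\|^2\big)d\nu_j.\tag{A.3}$$

We bound the two terms in turn. By Plancherel, $\int\eta(A_j^T\omega)d\nu_j$ is the variance of the $L^2$-valued random variable $r_j(\cdot-A_jX_j)$. A variance is at most the mean squared distance to any fixed point. Moreover, $\|\sqrt q-\sqrt{q'}\|_{L^2}^2\le D_{\rm KL}(q\|q')$. Since $q_{j-1}=\mathbf Eq_j(\cdot-A_jX_j)$,

$$\begin{aligned}\int\eta(A_j^T\omega)d\nu_j&\le\mathbf E\|r_j(\cdot-A_jX_j)-r_{j-1}\|_{L^2}^2\\&\le\mathbf ED_{\rm KL}\big(q_j(\cdot-A_jX_j)\,\|\,q_{j-1}\big)=H(q_{j-1})-H(q_j),\end{aligned}$$

where $H$ is differential entropy. These differences sum to $H(q_0)-H(q_M)$. The law $q_M$ is $\mathcal N(0,\tau^2I)$, and $q_0$ has covariance at most $(1+\tau^2)I$ by (A.1). Gaussians maximize entropy for a given covariance, so the sum is at most $\frac p2\ln(1+\tau^{-2})$.

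For the second term, $q_j$ is a mixture of translates of $\mathcal N(0,\tau^2I)$. Convexity of Fisher information gives

$$\int(v^T\omega)^2d\nu_j=\frac14\int\frac{(v^T\nabla q_j)^2}{q_j}\le\frac{\|v\|^2}{4\tau^2}.$$

Sum this over the columns $v$ of $A_j$ and over $j$. By (A.1), $\sum_j\tau^2\int\|A_j^T\omega\|^2d\nu_j\le p/4$. Substituting both estimates in (A.3) proves the lemma. ∎

**Lemma A.2** ([14, Theorem 2.1]). *Let $k=D_{\rm KL}(\nu\|\mu)$, and let $\phi\ge0$ be measurable. Then $\int\phi\,d|\nu-\mu|$ is at most each of*

$$\sqrt{2k\Big(1+\ln\int e^{\phi^2}d\mu\Big)}\qquad\text{and}\qquad\Big(\frac32+\ln\int e^{2\phi}d\mu\Big)\Big(\sqrt k+\frac k2\Big).$$

Under Assumption II.1, it follows that

$$\int\|x\|\,d|\nu-\mu|\le2\sqrt k,\qquad\int\tfrac12\|x\|^2d|\nu-\mu|\le3\sqrt k+2k.\tag{A.4}$$

**Lemma A.3.** *Let $h:\mathbb R^p\to\mathbb R$ be 1-Lipschitz, and put $F(x)=\frac1N\sum_th((Ax)_t)$. For every law $Q$ with $K=D_{\rm KL}(Q\|P)<\infty$,*

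$$E_QF-E_PF\le2\tau\sqrt p+2\sqrt{K/N}+\frac{10}N\Big(\sqrt{K\textstyle\sum_jB_j^2}+K\max_jB_j\Big).$$

*Proof.* Let $\tilde F$ be obtained by replacing $h$ with $\mathbf Eh(\cdot+\tau Z)$. Then $|F-\tilde F|\le\tau\sqrt p$, and $\tilde F$ is $N^{-1/2}$-Lipschitz.

Take $Y\sim Q$ independent of $(X,Z)$. Let $Q_j$ be the conditional law of $Y_j$ given $Y_{<j}$. Let $u_j$ be its mean, and put $k_j=D_{\rm KL}(Q_j\|\mu)$. The chain rule gives $\sum_j\mathbf Ek_j=K$, and (A.4) gives $\|u_j\|\le2\sqrt{k_j}$. Hence

$$\mathbf E\tilde F(Y)\le\mathbf E\tilde F(Y-u)+2\sqrt{K/N}.$$

It remains to compare $Y-u$ with $X$. Fix $t$, and put

$$S_j=\sum_{i<j}A_{ti}(Y_i-u_i),\qquad g_j(z)=\int h(z+v)q_{tj}(v)\,dv.$$

Replace $X_j$ by $Y_j-u_j$ in the order $j=1,\dots,M$. The $t$-th summand of $N(\mathbf E\tilde F(Y-u)-\mathbf E\tilde F(X))$ then equals

$$\sum_j\mathbf E\big[g_j(S_j+A_{tj}(Y_j-u_j))-g_j(S_j+A_{tj}X_j)\big].\tag{A.5}$$

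Condition on $Y_{<j}$, and define

$$\psi(x)=g_j(S_j+A_{tj}x)-g_j(S_j)-\nabla g_j(S_j)^TA_{tj}x.$$

Both $Y_j-u_j$ and $X_j$ have conditional mean zero. So the bracket in (A.5) has the same conditional mean as $\psi(Y_j-u_j)-\psi(X_j)$.

Since $\|\nabla h\|\le1$ almost everywhere,

$$\|\nabla g_j(z+v)-\nabla g_j(z)\|\le\|q_{tj}(\cdot-v)-q_{tj}\|_{L^1}.$$

Put $a=\|A_{tj}\|T_{tj}$. Splitting the shift $A_{tj}x$ into $\lceil\|x\|\rceil$ equal steps gives

$$\|\nabla\psi(x)\|\le a(1+\|x\|),\qquad|\psi(x)|\le a(\|x\|+\tfrac12\|x\|^2).$$

By (A.4), $\int\psi\,d(Q_j-\mu)\le a(5\sqrt{k_j}+2k_j)$. Also $\int\|x\|dQ_j\le1+2\sqrt{k_j}$, so

$$\int\big(\psi(x-u_j)-\psi(x)\big)dQ_j\le a\|u_j\|\Big(1+\|u_j\|+\int\|x\|dQ_j\Big)\le a(4\sqrt{k_j}+8k_j).$$

The $j$-th term of (A.5) is therefore at most $10a\,\mathbf E(\sqrt{k_j}+k_j)$. Summing over $t$ and $j$ gives

$$\mathbf E\tilde F(Y-u)-\mathbf E\tilde F(X)\le\frac{10}N\sum_jB_j\,\mathbf E(\sqrt{k_j}+k_j).$$

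The $B_j$ are deterministic, so Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem IV.1.** Put $p=2n_y\le2m$ and $z=K/\kappa$. We derive two consequences of Lemma A.3.

First take $\tau=\tau_N$. By (2), $1+2\ln(1+\tau^{-2})\le1+2\ln(3/d^2)\le4J$. Cauchy–Schwarz, (A.1), Lemma A.1 and (A.2) give

$$\sum_jB_j^2\le m\sum_{t,j}T_{tj}^2\le\frac{16mpNJ}{\Lambda(\tau)},\qquad\max_jB_j\le\frac m\tau.$$

Using $d^2=\tau^2\Lambda(\tau)\le2\tau^2$, $m\ge2$ and $2\sqrt z\le1+z$, we get

$$E_QF-E_PF\le\tau\big(2\sqrt p+2\sqrt{2z}+40\sqrt{mpJz}+20mz\big)\le50m\tau\sqrt J\,(1+z).\tag{A.6}$$

Next suppose that all row and column sums of the array $(\|A_{tj}\|)$ are at most 1. Then (A.2) gives $B_j\le2$ and $\sum_jB_j^2\le4N$. Letting $\tau\to0$ yields

$$E_QF-E_PF\le22d\sqrt z+20d^2z\le50d(1+z).\tag{A.7}$$

Now fix $f$, and temporarily set the noise to zero before some time $-M'$. Consider the linear map from the remaining noise to $(\mathbf y(t),\hat{\mathbf y}_f(t|0))_{0\le t<N}$. It is built from convolutions and coordinate restrictions, so its operator norm is at most $G_\infty(f)\le G_1(f)$. Its block norms are bounded by a sequence in $t-j$ whose sum is at most $G_1(f)$.

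Divide this map by $\Gamma$ and take $h(v)=-\ell(\Gamma v)/\Gamma$. Apply (A.6) with $\Gamma=\Gamma_\infty$, and (A.7) with $\Gamma=\Gamma_1$ if it is finite. For every $Q$ we obtain

$$E_Q\big[E_P\hat{\mathcal L}_N-\hat{\mathcal L}_N\big]\le r_N(1+K/\kappa).$$

With $\lambda=\kappa/r_N$, the Gibbs variational formula gives

$$\ln E_P\exp\big(\lambda(E_P\hat{\mathcal L}_N-\hat{\mathcal L}_N)\big)\le\sup_{K\ge0}\{\kappa+K-K\}=\kappa.$$

As $M'\to\infty$, the truncated empirical losses converge in $L^1$. Fatou's lemma along an almost surely convergent subsequence removes the truncation. Since $W_N\le\mathbf E\hat{\mathcal L}_N-\hat{\mathcal L}_N$, we have $\mathbf Ee^{\lambda W_N(f)}\le e^\kappa$ for every $f$. Substitution in (1) proves the theorem. ∎

### B. Proofs for the lower bound

**Lemma A.4.** *Let $s,b$ be positive integers and $n=sb$. There is a set $S\subset\{1,\dots,n\}$ of size $s$ such that*

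$$\sup_\omega\Big|\sum_{k=1}^n\Big(1_S(k)-\frac1b\Big)e^{ik\omega}\Big|\le5\sqrt{s\ln(en)}.$$

*Proof.* Choose one point uniformly and independently from each of the $s$ consecutive blocks of length $b$. For fixed $\omega$, the real and imaginary parts of the sum each consist of $s$ independent centred terms with range at most 2. By Hoeffding's inequality, each part exceeds $\sqrt{8s\ln(en)}$ in absolute value with probability at most $2(en)^{-4}$.

On a uniform grid of $7n^2$ frequencies, the total failure probability is at most $28n^2(en)^{-4}<1$. So for some $S$ the modulus is at most $4\sqrt{s\ln(en)}$ on the grid. The derivative in $\omega$ has modulus at most $2n^2$, so leaving the grid adds less than 1. ∎

**Lemma A.5.** *Let $\zeta:\mathbb R^m\to[-1,1]$ have $\mu$-mean zero. Under $Q$, let $\mathbf e_g(0),\dots,\mathbf e_g(N-1)$ be i.i.d. with density $1+d\zeta/2$ relative to $\mu$. If $\kappa\ge4$ and an event $E$ determined by these variables has $Q(E)\ge1/2$, then $\mathbf P(E)\ge3e^{-\kappa}$.*

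*Proof.* By Cauchy–Schwarz, $1/4\le\mathbf P(E)(1+d^2/4)^N\le\mathbf P(E)e^{\kappa/4}$. Now use $e^{3\kappa/4}\ge12$. ∎

Since $\eta(\xi)=\xi^TQ_e\xi+o(\|\xi\|^2)$, there are $c_0>0$ and $R_0\in(0,1]$ such that

$$\eta(\xi)\ge c_0\|\xi\|^2\quad\text{for }\|\xi\|\le R_0.\tag{A.8}$$

Also, $\gamma_0=\frac12\min_{\|v\|=1}\mathbf E|v^T\mathbf e_g(0)|$ is positive.

**Proof of Theorem IV.2.** Take $A_g,K_g,C_g$ to be zero, so that both norms of $\Sigma_{gen}$ equal 1. Write $\tau=\tau_N$, $\Lambda=\Lambda(\tau_N)$ and

$$\Gamma'=\min\{\Gamma,(\Lambda J)^{-1/2}\}.$$

The required lower bound is $c\Gamma'd$. Below, $\Gamma_0$ and $\kappa_0$ are sufficiently large constants depending only on $\mu$.

*Step 0: the case $\Gamma'\le\Gamma_0$.* Take $f=0$ and $\ell(y,v)=\frac12\min\{1,\max\{0,y_1-v_1\}\}$. Then $b_N=0$. The variable $W_N$ is the average of $N$ independent copies of $\zeta=\mathbf E\ell(\mathbf y,0)-\ell(\mathbf y,0)$. The variance $\sigma^2$ of $\zeta$ is positive, because $\mathbf y_1$ takes both signs.

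Under the law $Q$ of Lemma A.5, $W_N$ has mean $d\sigma^2/2$ and variance at most $1/N=d^2/\kappa$. For large $\kappa_0$, Chebyshev's inequality gives $Q(W_N\ge d\sigma^2/4)\ge1/2$. Lemma A.5 settles this case. From now on, assume $\Gamma'>\Gamma_0$.

*Step 1: the predictor.* Choose $\xi$ at which the ratio defining $\Lambda$ is at most $2\Lambda$. Put $R=\|\xi\|$ and $\eta=\eta(\xi)$. Then $\eta+\tau^2R^2\le2\Lambda$. Since $\Lambda\le\Gamma_0^{-2}$, (A.8) forces $R\ge R_0$. Define

$$s=\lfloor\Gamma'^2J/16\rfloor,\qquad b=1+\lceil4R^2s\rceil,\qquad n=sb,\qquad\beta=\frac R{b-1},\qquad\varepsilon=\frac1{10R\sqrt{sJ}}.$$

For large $\Gamma_0$, we have $s\ge\Gamma'^2J/25$ and $R^2s\ge1$, so $\varepsilon\le1/10$. From $s\le1/(16\Lambda)$ and $d=\tau\sqrt\Lambda$ we obtain

$$\begin{gathered}s\eta\le\tfrac18,\qquad sRd\le\tfrac{\sqrt2}{16},\qquad n\le6(sR)^2\le N/\kappa,\\ (n-s)\beta=sR,\qquad\beta\le\frac1{4Rs},\qquad(n-s)\beta^2\le\tfrac14.\end{gathered}\tag{A.9}$$

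Take $S$ from Lemma A.4. Set $a_k=-R$ for $k\in S$ and $a_k=\beta$ for the other $k\in\{1,\dots,n\}$. Equivalently, $a_k=-(R+\beta)(1_S(k)-1/b)$.

Put $X(t)=\xi^T\mathbf w(t)/R$. Let the first component of $\hat{\mathbf y}_f(t)$ be

$$V(t)=\varepsilon\sum_{k=1}^na_kX(t-k),$$

and let the other components be zero. Since $\beta\le R$ and $\ln(en)\le J$, Lemma A.4 gives $\|f\|_{H_\infty}\le1$. Also $\|f\|_{\ell_1}=2\varepsilon sR\le\Gamma'/20$. Thus $G_\infty(f)\le2$ and $G_1(f)\le\Gamma$.

*Step 2: a small change of measure shifts the phase.* Write $X=X(0)$ and put

$$\zeta=\tfrac12(\operatorname{sign}X-\mathbf E\operatorname{sign}X),\qquad\gamma=\mathbf E[\zeta X]=\tfrac12\mathbf E|X|\in[\gamma_0,\tfrac12].$$

Let $Q$ be as in Lemma A.5. Define $\phi_0(u)=\mathbf Ee^{iuX}$ and $\phi_1(u)=\mathbf E[\zeta e^{iuX}]$. Under $Q$, the characteristic function of $X$ is $\phi_0+d\phi_1/2$.

Taylor's formula gives

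$$|\phi_0(\beta)-1|\le\beta^2/2,\qquad|\phi_1(\beta)-i\beta\gamma|\le\beta^2/2.$$

At $u=-R$ we have $|\phi_0(-R)|^2=1-\eta$. Since $\zeta$ is centred and $e^{-iRX}$ has variance $\eta$, we also have $|\phi_1(-R)|\le\sqrt\eta$.

For $n\le t<N$, let $Z_P$ and $Z_Q$ be the means of $e^{iV(t)/\varepsilon}$ under $\mathbf P$ and $Q$. By independence and (A.9),

$$Z_P=\phi_0(\beta)^{n-s}\phi_0(-R)^s,\qquad|Z_P|\ge(7/8)^2>3/4.$$

Expanding logarithms, with absolute implied constants,

$$\frac{Z_Q}{Z_P}=\Big(1+\frac{d\phi_1(\beta)}{2\phi_0(\beta)}\Big)^{n-s}\Big(1+\frac{d\phi_1(-R)}{2\phi_0(-R)}\Big)^s=\exp\Big(\frac{dsR}2\Big[i\gamma+O\Big(\beta+\frac{\sqrt\eta}R\Big)\Big]\Big).$$

Put $\Delta=dsR\gamma/2$, which is at most $1/44$. By (A.9), $\beta+\sqrt\eta/R\le1/(R_0\sqrt s)$. For large $\Gamma_0$, the exponent is therefore $i\Delta(1+z)$ with $|z|\le1/10$. It follows that

$$\operatorname{Im}(Z_Q/Z_P)\ge0.9\Delta-(1.1\Delta)^2\ge2\Delta/3.$$

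Hence the function $g(v)=\sin(v/\varepsilon-\arg Z_P)$ satisfies

$$\mathbf Eg(V(t))=0,\qquad E_Qg(V(t))=|Z_P|\operatorname{Im}(Z_Q/Z_P)\ge\Delta/2.$$

*Step 3: the time average.* Let $V(t|0)$ be the output with zero initial state, and put $\bar g=\frac1N\sum_{t=0}^{N-1}g(V(t|0))$. We have $V(t|0)=V(t)$ for $t\ge n$. Terms at distance at least $n$ are independent under both laws. Thus

$$E_Q\bar g\ge\frac\Delta2-\frac{2n}N,\qquad\operatorname{Var}_Q\bar g\le\frac{2n}N,\qquad|\mathbf E\bar g|\le\frac nN.$$

By (A.9), $2n/N\le48\Delta^2/(\gamma^2\kappa)$. This is at most $\Delta^2/200$ once $\kappa_0\ge10^4/\gamma_0^2$. Chebyshev's inequality gives $Q(\bar g\ge\Delta/4)\ge1/2$. By Lemma A.5 and the last estimate,

$$\mathbf P(\bar g\ge\Delta/4)\ge3e^{-\kappa},\qquad|\mathbf E\bar g|\le\Delta/400.$$

*Step 4: the loss.* The function $h=\varepsilon(1-g)$ is 1-Lipschitz with values in $[0,1/5]$. Put

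$$U(v)=\mathbf E\min\{1,\|\mathbf y(0)-v\|\}.$$

This function is 1-Lipschitz and positive, and it tends to 1 at infinity. Hence $U_0=\inf U>0$. With $c_1=U_0^2/4$, define

$$\ell(y,v)=c_1h(v_1)\,\frac{\min\{1,\|y-v\|\}}{U(v)}.$$

This loss takes values in $[0,1]$ and vanishes on the diagonal. Its Lipschitz constant is at most $c_1\big((1+\sqrt2)/U_0+1/U_0^2\big)\le1$.

Since $\mathbf y(t)$ is independent of the past, the loss at time $t$ has conditional mean $c_1h(V(t|0))$. Consequently,

$$\mathcal L(f)=c_1\varepsilon,\qquad b_N(f)=c_1\varepsilon|\mathbf E\bar g|.$$

By the Azuma–Hoeffding inequality, $\hat{\mathcal L}_N(f)\le c_1\varepsilon(1-\bar g)+d$ except with probability $e^{-2\kappa}$. So, with probability at least $2e^{-\kappa}$,

$$W_N(f)\ge c_1\varepsilon\Delta/5-d.$$

Finally, $\varepsilon\Delta=d\gamma\sqrt{s/J}/20\ge\gamma_0\Gamma'd/100$. If $\Gamma_0\ge1000/(c_1\gamma_0)$, the right-hand side is at least $c_1\gamma_0\Gamma'd/1000$. ∎

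### C. Proofs of the consequences

**Proof of Corollary IV.2.** If $|\chi(\xi)|=1$ for some $\xi\ne0$, the same holds at all integer multiples of $\xi$. Cramér's condition excludes this. By that condition and continuity, $\eta$ is bounded away from zero on $\|\xi\|\ge R_0$. Together with (A.8), this gives $\inf_\tau\Lambda(\tau)>0$. Hence $\tau_N\lesssim d$, and Theorem IV.1 applies. ∎

**Proof of Theorem V.1.** We first show that, for $0<\tau\le1$,

$$\Lambda(\tau)\asymp\min_{q\ge1}\{D_\theta(q)^2+\tau^2q^2\}.\tag{A.10}$$

The function $\chi$ is a product over coordinates. Keeping only the largest coordinate of $\xi$ does not increase the numerator in $\Lambda$, and it reduces the denominator by a factor of at most $m$. It therefore suffices to consider a scalar $\xi$.

Let $a$ be the scaling of the support, and put $x=a\xi/(2\pi)$. Write $\eta(\xi)=\mathbf E[1-\cos\xi(e-e')]$ for two independent copies $e,e'$ of a component. Every pair of values has positive probability, so

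$$\eta(\xi)\asymp\operatorname{dist}(x,\mathbb Z)^2+\max_i\operatorname{dist}(x\theta_i,\mathbb Z)^2.$$

Taking $x=q$ proves the upper bound in (A.10). For the lower bound there are two cases.

- If $|x|\le1/2$, the ratio defining $\Lambda$ is $\gtrsim1$, while the right-hand side of (A.10) is at most 2.
- If $|x|>1/2$, let $q\ge1$ be an integer nearest to $|x|$. Then $q\le2|x|$, and the triangle inequality gives $D_\theta(q)^2\lesssim\eta(\xi)$.

This proves (A.10).

By Corollary IV.1, $\alpha(\mu)=\liminf(-\ln\tau_N/\ln N)$. In the next two paragraphs, implied constants may also depend on $\upsilon$ and $\kappa$.

If $\upsilon>\upsilon(\theta)$, then $D_\theta(q)\gtrsim q^{-\upsilon}$ for all $q$. By (A.10), $\Lambda(\tau)\gtrsim\tau^{2\upsilon/(1+\upsilon)}$. Hence $\tau_N\lesssim N^{-(1+\upsilon)/(2+4\upsilon)}$. When $\upsilon(\theta)=\infty$, use (2) instead.

If $0<\upsilon<\upsilon(\theta)$, take arbitrarily large $q$ with $D_\theta(q)\le q^{-\upsilon}$, and set $\tau=q^{-1-\upsilon}$. Then $\tau^2\Lambda(\tau)\lesssim\tau^{(2+4\upsilon)/(1+\upsilon)}$. For $N=\lfloor\kappa/(\tau^2\Lambda(\tau))\rfloor$, monotonicity gives

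$$\tau_N\ge\tau\gtrsim N^{-(1+\upsilon)/(2+4\upsilon)}.$$

Letting $\upsilon\to\upsilon(\theta)$ proves the formula for $\alpha(\mu)$.

For $k\ge3$, Dirichlet's theorem gives $\upsilon(\theta)\ge1/(k-2)$, and the Borel–Cantelli lemma gives equality almost everywhere. By Jarník's theorem [15], $\upsilon(\theta)$ takes every value in $[1/(k-2),\infty]$. The remaining claims follow. ∎

**Proof of Theorem V.2.** For part 1, let $\Pi$ be the projection onto the unit ball. The function $(y,v)\mapsto\|\Pi(y)-\varphi_f(v)\|^2$ agrees with the loss on the data, and its Lipschitz constant is at most $4\sqrt2<6$. The proof of Theorem IV.1 treats each $f$ separately and uses only the Lipschitz constant of the loss. It therefore applies.

For part 2, we modify Steps 0 and 4 of the proof of Theorem IV.2. Let $\iota$ be the first coordinate vector of $\mathbb R^{n_y}$.

In Step 0, use one of the constant output layers $0$ and $\iota$. Their losses differ by $2\mathbf y_1-1$, so at least one has positive variance. Use that one, and divide $\zeta$ by 4.

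In Step 4, take $\varphi_f(v)=\sqrt{1/2+h(v_1)}\,\iota$. This map is 1-Lipschitz and takes values in the unit ball. The quadratic loss lies in $[0,4]$, and its conditional mean given the past is

$$\mathbf E\|\mathbf y(0)\|^2+\tfrac12+h(V(t|0)).$$

The additive constant cancels in $W_N$. Step 4 then applies with $c_1=1$ and with $4d$ as the Azuma–Hoeffding term. ∎
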